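# Structural Causal Bandits: The Minimax Regret of Every Causal Diagram, a Reduction to Benign Subproblems, and Limitations at Short Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal bandits in which the learner is given a causal diagram, possibly with unobserved confounders, and no distributional information. Earlier worst-case guarantees count possibly optimal interventions or parent configurations, and both counts can be far too large. For every diagram, we show that the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{\kappa T})$ once $T$ exceeds an explicit threshold. Here $\kappa$ is a minimum-cut parameter of the diagram and the alphabet sizes, and hidden constants depend only on the number of variables. When all variables other than the reward take $k$ values, $\kappa=k^w$, where $w$ counts vertex-disjoint paths from intervened variables to the parents of a confounded component. The result holds for all alphabets when every variable but the reward is manipulable, and for any family of intervention targets when the alphabets are large enough. It also gives the minimax simple regret, answering in the minimax sense a question of Lattimore, Lattimore and Reid (2016). Our algorithm applies the causal-to-linear reduction of Liu, Attias and Roy (2024) once per variable. Finally, we show that some threshold on $T$ is necessary.

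## 1 Introduction

An experimenter often knows which variables can influence which others long before she knows how strongly. She would like to use this qualitative knowledge to find a good intervention with few trials.

Causal bandits formalize this task. In each round the learner fixes the values of some variables, observes the rest, and collects a reward. Different interventions leave many mechanisms in common, so one trial can be informative about many arms.

Much of the theory assumes more than the diagram. Lattimore et al. (2016) treat general graphs under the assumption that the law of the reward's parents is known for every intervention. They leave open an algorithm that needs only the graph, together with lower bounds for general graphs.

Liu et al. (2024) clarified what these known marginals provide. In a *conditionally benign* environment, the law of the reward given an observed context is the same for all actions. The mean reward is then linear in the context's marginal. Treating marginals as feature vectors and running phased elimination, they obtain regret governed by the variety of marginals that the actions can produce, which may be far smaller than the number of contexts. They also prove that the gain disappears for the diagram $A\to Z\to Y$ when the marginals are unknown.

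In a larger diagram, the unknown marginals are themselves products of mechanisms that arms share. This suggests the following question.

> *Given only a causal diagram, what is the minimax regret, and how can it be read off the diagram?*

We answer it, up to logarithmic factors and constants depending on the number of variables, for all sufficiently long horizons. Our contributions are as follows.

- In Section 3, we define the *cut capacity* $\kappa$ and state our main result: the minimax cumulative and simple regret are of order $\sqrt{\kappa T}$ and $\sqrt{\kappa/T}$. This can beat both the arm count and the parent count by an arbitrarily large power of the alphabet size.
- In Section 4, we give the algorithm. Every variable plays the role of the reward in its own conditionally benign problem, so the linear reduction applies to each of them. Vertex cuts limit the variety of the resulting features, and not knowing the features costs only a lower-order term.
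- In Section 5, we give the lower bound. It has to withstand a learner that sees every intermediate variable and may overwrite it. We also show that $\kappa$ does not govern short horizons.

### 1.1 Related Work

**Known marginals.** Lu et al. (2020), Bilodeau et al. (2022) and Liu et al. (2024) study cumulative regret when the marginals are known exactly or approximately. The setting is also called mediator feedback (Eldowa et al., 2024; Drazkowski et al., 2027). We use the measure of overlap between distributions due to McMahan and Streeter (2009), and the potential argument that Xie et al. (2023) give for it under the name coverability.

**Known diagram, unknown mechanisms.** Closest to our upper bound is the work of Yabe et al. (2018) on simple regret for binary variables without confounders. We borrow their plug-in estimator and its variance proxy. Their guarantee involves a model-dependent design quantity, which they bound by counting arms or parent configurations. Sawarni et al. (2023) allow confounders, with bounds exponential in the in-degree and the size of confounded components. Maiti et al. (2022) treat single-variable interventions. Wei et al. (2023) give instance-dependent logarithmic bounds, and Elahi et al. (2026) give Bayesian bounds. We know of no earlier matching minimax bounds for an arbitrary diagram.

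**Where to intervene.** Lee and Bareinboim (2018, 2019) introduced the model studied here and characterized the intervention sets that can be optimal. Lemma 2.2 is their pruning principle, stated for a general family of targets. Parity constructions like ours appear in their work and in the non-identifiability proofs of Shpitser and Pearl (2006).

## 2 Problem Setup

A *diagram* $G$ has a node set $V$ of size $n\ge2$, an acyclic set of directed edges, and a set of bidirected edges. Node $v$ takes values in a set $\Omega_v$ of size $k_v\ge2$. The reward node $Y$ has $\Omega_Y=\{0,1\}$. For $S\subseteq V$, write
$$\Omega_S=\prod_{v\in S}\Omega_v,\qquad k_S=|\Omega_S|,\qquad \partial S=\{\text{parents of nodes of }S\}\setminus S .$$

A *model* for $G$ has finitely many independent latent variables, collectively denoted $U$. Each is attached to one node, or to several nodes that are pairwise joined by bidirected edges. A mechanism $f_v$ computes $v$ from its parents and its attached latents.

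The learner knows $G$, the alphabets, and a nonempty family $\mathcal X$ of subsets of $V\setminus\{Y\}$. An *arm* $a=do(X=x)$, with $X\in\mathcal X$ and $x\in\Omega_X$, replaces the mechanisms of $X$ by the constants $x$. Its mean reward is $\mu(a)$, and $\mu^*=\max_a\mu(a)$. In round $t$ the learner chooses an arm $A_t$, the latents are drawn afresh, and the values of all nodes are revealed. After $T$ rounds it recommends an arm $\hat a$.

The minimax cumulative and simple regret are
$$R_T=\inf_{\text{learners}}\ \sup_{\text{models}}\ \mathbb E\sum_{t=1}^T\big(\mu^*-\mu(A_t)\big),\qquad r_T=\inf_{\text{learners}}\ \sup_{\text{models}}\ \mathbb E\big[\mu^*-\mu(\hat a)\big].$$
Recommending the arm of a uniformly random round shows that $Tr_T\le R_T$. It therefore suffices to bound $R_T$ from above and $r_T$ from below.

### 2.1 Regions and Districts

The *region* of $X\in\mathcal X$, and of any arm with target $X$, is the set $H$ of nodes that have a directed path to $Y$ containing no node of $X$. Thus $Y\in H$ and $\partial H\subseteq X$. The law of $H$ depends on the arm only through the values it gives to $\partial H$.

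The *districts* of a node set are its connected components under the bidirected edges that lie within it.

**Definition 2.1.** A region $H'$ *dominates* a region $H$ if $H'\subsetneq H$ and there is no edge $u\to v$ or $u\leftrightarrow v$ with $u\in H'$ and $v\in H\setminus H'$. Let $\mathcal H$ be the set of undominated regions.

**Lemma 2.2.** In every model, some optimal arm has its region in $\mathcal H$.

See Appendix A for the proof. A *candidate* is a pair $(H,x)$ with $H\in\mathcal H$ and $x\in\Omega_{\partial H}$. It is played through any arm with region $H$ that extends $x$.

## 3 The Minimax Regret of a Diagram

The regret is determined by how many different inputs the learner can deliver to a single district.

**Definition 3.1.** Let $C$ be a district of a region $H$. A *route* is a directed path that starts in $\partial H$ and has all its other nodes in $H$. Paths of length zero are allowed. A *cut* for $(H,C)$ is a set $S\subseteq (H\cup\partial H)\setminus\{Y\}$ that meets every route ending in $\partial C$. The *cut capacity* is
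$$\kappa=\max_{H\in\mathcal H}\ \max_{C\text{ district of }H}\ \min_{S\text{ cut for }(H,C)}k_S .$$

Both $\partial H$ and $\partial C$ are cuts. So $\kappa$ exceeds neither the number of candidates nor the largest number of parent configurations of a district.

Let $D$ be the maximum of $k_{C\cup\partial C}$ over the same pairs $(H,C)$, and let $L=5\log(2k_VT)$.

**Theorem 3.2.** There are a universal constant $c$ and constants $c_n>0$, depending only on $n$, such that the following hold.

1. *Upper bound:* For all $G$, $\mathcal X$, alphabets and $T$,
$$R_T\le c\Big(n^{3/2}L\sqrt{|\mathcal H|\,\kappa T}+n^4|\mathcal H|\,D\,L^{7/2}\Big).$$
2. *Lower bound:* Suppose that $\kappa>1$ and that either
   - **(a)** $\mathcal X$ consists of all subsets of a set $M$ of manipulable nodes, and $k_v\ge4$ for all $v\notin M\cup\{Y\}$; or
   - **(b)** $\mathcal X$ is arbitrary, and $k_v\ge2^{n^2+1}$ for all $v\ne Y$.

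   Then $r_T\ge c_n\min\{1,\sqrt{\kappa/T}\}$ for all $T$.

Since $|\mathcal H|\le2^n$, under the hypotheses of part 2 we get
$$R_T=\tilde\Theta(\sqrt{\kappa T}),\qquad r_T=\tilde\Theta(\sqrt{\kappa/T})\qquad\text{for all }T\ge D^2/\kappa .$$
Here $\tilde\Theta$ hides powers of $L$ and factors depending only on $n$. In the setting of Lee and Bareinboim (2018), $M=V\setminus\{Y\}$, so (a) places no condition on the alphabets. If $\kappa=1$, there is only one candidate and the regret is zero.

Menger's theorem gives a simpler form for equal alphabets.

**Corollary 3.3.** Suppose $k_v=k$ for all $v\neq Y$. Let $w$ be the largest number of vertex-disjoint routes ending in $\partial C$, over $H\in\mathcal H$ and districts $C$ of $H$. Then $\kappa=k^w$. In particular, for every diagram and family $\mathcal X$ with $w\ge1$, we have $R_T=\tilde\Theta(\sqrt{k^wT})$ for all large $k$ and all $T\ge D^2/\kappa$.

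**Example 3.4.** Take a chain $Z_0\to Z_1\to\dots\to Z_r\to Y$ with $r\ge2$, controls $X_i\to Z_i$ for $1\le i\le r$, and a confounder $Z_0\leftrightarrow Y$. Add non-manipulable roots $B_1,\dots,B_s$, each a parent of $Z_1,\dots,Z_r$ and $Y$. All $X_i$ and $Z_i$ are manipulable, and all nodes but $Y$ take $k$ values.

The region of $\{X_1,\dots,X_r\}$ is undominated, so pruning leaves at least $k^r$ arms. Each of $Z_1,\dots,Z_r$ has $k^{s+2}$ parent configurations. However, no route reaches any $B_j$, and every district has at most two other parents. The routes $X_2$ and $X_1\to Z_1$ are disjoint, so $w=2$.

The minimax regret is therefore $\tilde\Theta(k\sqrt T)$, whereas the two counts give $k^{r/2}\sqrt T$ and $k^{1+s/2}\sqrt T$. Adding the edges $Z_i\leftrightarrow Z_{i+1}$ for $1\le i<r$ raises $w$ to at least $r$.

**Remark 3.5.** For $A\to Z\to Y$ with $M=\{A\}$, the district $\{Z\}$ gives $\kappa=k_A$. This agrees with the lower bound for unknown marginals of Liu et al. (2024, Theorem 5.2).

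## 4 Upper Bounds via Phased Elimination

### 4.1 Reduction to Benign Subproblems

Fix $H\in\mathcal H$ and identify its candidates with $x\in\Omega_{\partial H}$. List $H$ in topological order as $v_1,\dots,v_h=Y$. Let $C_i$ be the district of $\{v_1,\dots,v_i\}$ that contains $v_i$. The *context* of $v_i$ is
$$W_i=(C_i\cup\partial C_i)\setminus\{v_i\}\ \subseteq\ \{v_1,\dots,v_{i-1}\}\cup\partial H .$$
Let $\nu_{x,i}$ be the law of $W_i$ under $x$.

The factorization of Tian and Pearl (2002) says that each pair $(W_i,v_i)$ is conditionally benign.

**Lemma 4.1.** There are probability kernels $p_1,\dots,p_h$, not depending on $x$, such that under every $x$ the law of $v_i$ given $v_1,\dots,v_{i-1}$ is $p_i(\cdot\mid W_i)$.

As in Liu et al. (2024), the marginals now serve as features. The error of a plug-in estimate is a sum of linear forms in them.

**Lemma 4.2.** Let $\hat\mu(x)$ be the mean of $Y$ when $p_1,\dots,p_h$ are replaced by arbitrary kernels $\hat p_1,\dots,\hat p_h$. Then
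$$\hat\mu(x)-\mu(x)=\sum_{i=1}^h\langle\nu_{x,i},e_{x,i}\rangle,\qquad e_{x,i}(\omega)=\sum_{z\in\Omega_{v_i}}\big(\hat p_i(z\mid \omega)-p_i(z\mid \omega)\big)g_{x,i}(\omega,z),$$
where $g_{x,i}$ takes values in $[0,1]$ and depends on $\hat p$ only through $\hat p_{i+1},\dots,\hat p_h$.

A context may have very many values, but a cut forces the features of different arms to overlap. The next bound takes the place of the dimension of the span used by Liu et al.

**Lemma 4.3.** For every $i$, $\ \sum_{\omega}\max_x\nu_{x,i}(\omega)\le\kappa$.

See Appendix A for the proofs.

### 4.2 The Algorithm and its Regret Bound

The features are unknown, so we cannot compute an optimal design. However, $\nu_{x,i}$ depends only on $p_1,\dots,p_{i-1}$. We can therefore search for a design for $p_i$ adaptively without looking at the outcomes of $v_i$, which keeps those outcomes conditionally independent.

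Write $\nu^{\tilde p}_{x,i}$ for the marginal computed from kernels $\tilde p=(\tilde p_1,\dots,\tilde p_{i-1})$. Let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. For a function $N\ge1$ on contexts, define
$$\|\nu\|_N=\sqrt{\sum_\omega\frac{\nu(\omega)^2}{N(\omega)}}+\sum_\omega\frac{|\nu(\omega)|}{N(\omega)} .$$
The empirical law of an empty sample is taken to be uniform, and ties are broken by a fixed rule.

**Algorithm 1: Evaluate$(H,\mathcal B,m)$**

**Input:** a region $H\in\mathcal H$, a nonempty set $\mathcal B\subseteq\Omega_{\partial H}$, and a block length $m$.

1. For $i=1,\dots,h$, run *block* $i$, which uses no data from other blocks. In its rounds $t=1,\dots,m$:
   1. For $j\le i$, let $N_{t,j}(\omega)$ be one plus the number of earlier rounds of the block with $W_j=\omega$. For $j<i$, let $\bar p_{t,j}(\cdot\mid\omega)$ be the empirical law of $v_j$ in those rounds.
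   2. Call $\tilde p$ *plausible* if, for all $j<i$ and all $\omega$,
$$d^2\big(\tilde p_j(\cdot\mid\omega),\bar p_{t,j}(\cdot\mid\omega)\big)\le 4k_{v_j}L/N_{t,j}(\omega).$$
   3. Let $(x_t,\tilde p^{\,t})$ maximize $\|\nu^{\tilde p}_{x,i}\|_{N_{t,i}}$ over $x\in\mathcal B$ and plausible $\tilde p$. Play $x_t$.
2. Let $\hat p_i(\cdot\mid\omega)$ be the empirical law of $v_i$ in the rounds of block $i$ with $W_i=\omega$.
3. Return the plug-in means $\hat\mu(x)$ for $x\in\mathcal B$.

**Proposition 4.4.** Let $m\le T$. With probability at least $1-5n^2DT|\mathcal B|e^{-L}$, every $x\in\mathcal B$ satisfies
$$|\hat\mu(x)-\mu(x)|\le\varepsilon(m):=4nL\sqrt{\frac{\kappa}{m}}+\frac{264\,n^3DL^{5/2}}{m}.$$

The table size $D$ appears only in the $1/m$ term. Algorithm 1 plays only arms from $\mathcal B$, so it fits inside phased elimination (Lattimore et al., 2020; Liu et al., 2024).

**Algorithm 2: Phased elimination on a diagram**

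Initially all candidates are active. In phase $\ell=1,2,\dots$, until $T$ rounds have been played:

1. Set $m_\ell=2^{\ell-1}$. For each $H\in\mathcal H$ whose set $\mathcal B_H$ of active candidates is nonempty, run Evaluate$(H,\mathcal B_H,m_\ell)$.
2. Deactivate every candidate whose estimate is more than $2\varepsilon(m_\ell)$ below the largest estimate of the phase.

Algorithm 2 attains the upper bound of Theorem 3.2. See Appendix B for the proofs.

## 5 Lower Bounds

### 5.1 Hiding a Bandit in a District

We embed an unstructured bandit with about $\kappa$ arms in the diagram. A maximum flow carries an address from $\partial H$ to the parents of a district $C$. The nodes of $C$ emit bits whose parity is slightly biased if the whole address is correct. Shared latents make these bits exactly uniform otherwise, so the learner cannot test one part of the address at a time. The parity is then relayed to $Y$.

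The remaining danger is that the learner overwrites the relay and earns a high reward without finding the address. Because $H$ is undominated, we can arrange that no such intervention pays. Appendix C gives the construction.

### 5.2 Limitations at Short Horizons

An observed variable whose values never repeat can act like a hidden confounder.

**Proposition 5.1.** Consider the diagram with edges $X_1\to Z_1\to Y\leftarrow Z_2\leftarrow X_2$ and $Z_1\leftarrow B\to Z_2$. Let $\mathcal X=\{\{X_1,X_2\}\}$, let $k_{X_1}=k_{X_2}=k\ge4$, and let $Z_1,Z_2$ be binary. Then $\kappa=k$, but whenever $k_B\ge T^2$,
$$r_T\ge\tfrac1{64}\min\{1,k/\sqrt T\}.$$

See Appendix C.3 for the proof. With $T=k^2$ and $k_B=k^4$, we get $R_T\ge k^2/64$, while $\sqrt{\kappa T}=k^{3/2}$ and $L=O(\log k)$. So the additive term in Theorem 3.2 cannot be dropped.

## 6 Conclusions and Discussions

For long horizons, a minimum cut determines how the minimax regret of a causal diagram depends on the alphabet sizes. The upper bound comes from treating each variable as a conditionally benign problem with unknown features.

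Three questions remain. First, our bounds can differ by factors exponential in $n$ under (a), and by more under (b), so they do not determine how regret grows with the number of binary variables. Second, we do not know the rate for $T<D^2/\kappa$, and our algorithm is not designed to be computationally efficient. Third, it would be interesting to find the Pareto frontier, in the sense of Liu et al. (2024), for a learner that does not know which of two diagrams is correct.

## References

- B. Bilodeau, L. Wang, D. M. Roy. Adaptively exploiting d-separators with causal bandits. NeurIPS, 2022.
- T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- H. Drazkowski, W.-C. Lee, F. Orabona, Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989, 2027.
- M. Q. Elahi, M. Kocaoglu, M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.
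- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- F. Lattimore, T. Lattimore, M. D. Reid. Causal bandits: Learning good interventions via causal inference. NeurIPS, 2016.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- S. Lee, E. Bareinboim. Structural causal bandits: Where to intervene? NeurIPS, 2018.
- S. Lee, E. Bareinboim. Structural causal bandits with non-manipulable variables. AAAI, 2019.
- Z. Liu, I. Attias, D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. ICML, 2024.
- Y. Lu, A. Meisami, A. Tewari, Z. Yan. Regret analysis of bandit problems with causal background knowledge. UAI, 2020.
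- A. Maiti, V. Nair, G. Sinha. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. UAI, 2022.
- H. B. McMahan, M. Streeter. Tighter bounds for multi-armed bandits with expert advice. COLT, 2009.
- A. Sawarni, R. Madhavan, G. Sinha, S. Barman. Learning good interventions in causal graphs via covering. UAI, 2023.
- I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.
- J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002.
- L. Wei, M. Q. Elahi, M. Ghasemi, M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. NeurIPS, 2023.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- A. Yabe, D. Hatano, H. Sumita, S. Ito, N. Kakimura, T. Fukunaga, K. Kawarabayashi. Causal bandits with propagating inference. ICML, 2018.

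## Appendix A. Proofs of the Structural Lemmas

**Proof of Lemma 2.2.** Let $a$ be an arm whose region $H$ is dominated by $H'$. The nodes of $H\setminus H'$ have all their parents in $(H\setminus H')\cup\partial H$, and they share no latent with $H'$. Also $\partial H'\subseteq(H\setminus H')\cup\partial H$. So, under $a$, the value of $\partial H'$ is independent of the latents attached to $H'$.

The reward is a function of this value and these latents. Hence $\mu(a)$ is an average of the means of arms with region $H'$, and one of those arms is at least as good as $a$. The region shrinks at each such replacement, so repeating it ends in $\mathcal H$. ∎

**Proof of Lemma 4.1.** For $S\subseteq H$ and $z\in\Omega_{H\cup\partial H}$, let
$$Q_S(z)=\mathbb P\big(f_v(z_{\mathrm{pa}(v)},U)=z_v\text{ for all }v\in S\big).$$
This depends only on $z_{S\cup\partial S}$. Let $E=\{v_1,\dots,v_i\}\setminus C_i$. No latent is attached to both $C_i$ and $E$. So, when $z$ extends $x$,
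$$\mathbb P_x(v_j=z_{v_j}\ \forall j\le i)=Q_{C_i}(z)Q_E(z),\qquad \mathbb P_x(v_j=z_{v_j}\ \forall j<i)=Q_{C_i\setminus\{v_i\}}(z)Q_E(z).$$
Since $v_i$ is not a parent of any node of $C_i$, summing $Q_{C_i}$ over $z_{v_i}$ gives $Q_{C_i\setminus\{v_i\}}$. Take $p_i=Q_{C_i}/Q_{C_i\setminus\{v_i\}}$, using the uniform law where the denominator vanishes. This is a function of $z_{v_i}$ and $z_{W_i}$ only. ∎

**Proof of Lemma 4.2.** Let $\mu^{(i)}$ be the mean of $Y$ under $x$ with the kernels $p_1,\dots,p_i,\hat p_{i+1},\dots,\hat p_h$. Then $\mu^{(0)}=\hat\mu(x)$ and $\mu^{(h)}=\mu(x)$.

Let $\phi(z_1,\dots,z_i)\in[0,1]$ be the mean of $Y$ when the first $i$ nodes take the stated values and the rest are drawn from $\hat p_{i+1},\dots,\hat p_h$. Put
$$g_{x,i}(\omega,z)=\mathbb E_x\big[\phi(v_1,\dots,v_{i-1},z)\mid W_i=\omega\big],$$
with value $0$ if $\nu_{x,i}(\omega)=0$. Then $\mu^{(i-1)}-\mu^{(i)}=\langle\nu_{x,i},e_{x,i}\rangle$. Summing over $i$ gives the claim. ∎

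**Proof of Lemma 4.3.** Let $C$ be the district of $H$ containing $v_i$, so that $W_i\subseteq C\cup\partial C$. Let $S$ be a cut for $(H,C)$ with $k_S\le\kappa$.

Call a node of $H\cup\partial H$ *blocked* if every route ending at it meets $S$. The nodes of $\partial C$ are blocked by definition. So are those of $C$, since a route enters $C$ through $\partial C$. A blocked node outside $S$ lies in $H$, and all its parents are blocked. By induction along a topological order, the value of each blocked node is a function of $U$ and the value of $S$, and this function does not depend on $x$.

Write $W_i(x,U)$ for the value of the context. For fixed $U$, it takes at most $k_S$ values as $x$ varies. Therefore
$$\sum_\omega\max_x\mathbb P\big(W_i(x,U)=\omega\big)\le\mathbb E\sum_\omega\mathbf 1\{\exists x:W_i(x,U)=\omega\}\le k_S .\qquad∎$$

## Appendix B. Regret Analysis of Phased Elimination

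### B.1 Preliminaries

We use two standard facts. Note that $L\ge1+\log T\ge\log(T+1)$.

**(F1)** If $\bar p$ is the empirical law of $s$ independent samples from a law $p$ on $k$ points, then
$$\mathbb P\big(\mathrm{KL}(\bar p\|p)>y\big)\le(s+1)^ke^{-sy}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Moreover $d^2\le\mathrm{KL}$.

**(F2)** Let $\chi_1,\dots,\chi_m\in[0,1]$ be adapted, with conditional means $\bar\chi_t$ given the past. With probability at least $1-e^{-L}$,
$$\textstyle\sum_t\bar\chi_t\le2\sum_t\chi_t+2L .$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_t(\bar\chi_t/2-\chi_t)$ has mean at most one, and Markov's inequality applies.

**Lemma B.1.** Let $m\le T$, and let $N=N_{m+1,i}$ be the counts at the end of block $i$. With probability at least $1-(nDm+n+1)e^{-L}$, every $x\in\mathcal B$ satisfies
$$\|\nu_{x,i}\|_N\le4\sqrt{\kappa L/m}+264\,n^2DL^2/m .$$

**Proof.** *Step 1: the true kernels are plausible.* Fix $j<i$ and $\omega$. By Lemma 4.1, the values of $v_j$ at successive visits to $W_j=\omega$ can be drawn in advance as an i.i.d. sequence with law $p_j(\cdot\mid\omega)$.

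Fix $1\le s\le m$. By (F1), except with probability $e^{-L}$, the empirical law of the first $s$ values has squared Hellinger error at most
$$2k_{v_j}L/s\le4k_{v_j}L/(s+1).$$
For $s=0$ the last bound holds because $d^2\le2$. So, outside at most $nDm$ events of probability at most $e^{-L}$ each, the true kernels are plausible in every round.

*Step 2: potentials.* For $j\le i$ and $g:\Omega_{W_j}\to[0,1]$, the contexts $\omega_t$ observed at $W_j$ satisfy
$$\sum_t \frac{g(\omega_t)}{N_{t,j}(\omega_t)}\le(1+\log m)\sum_\omega g(\omega)\le L\sum_\omega g(\omega).$$
Apply (F2) with $g=\max_x\nu_{x,i}$, using Lemma 4.3, and with $g=1$ for each $j\le i$. Outside at most $n+1$ further events,
$$\sum_t\sum_\omega\frac{\nu_{x_t,i}(\omega)^2}{N_{t,i}(\omega)}\le4\kappa L,\qquad \sum_t\sum_\omega\frac{\nu_{x_t,j}(\omega)}{N_{t,j}(\omega)}\le4k_{W_j}L\quad(j\le i).\tag{1}$$
Note that $k_{v_j}k_{W_j}\le D$. By the Cauchy–Schwarz inequality,
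$$\sum_t\|\nu_{x_t,i}\|_{N_{t,i}}\le2\sqrt{\kappa Lm}+4DL.\tag{2}$$

*Step 3: the optimistic features are close to the true ones.* Write $\tilde\nu_t=\nu_{x_t,i}^{\tilde p^{\,t}}$. Let $P^{(j)}$ be the law of $(v_1,\dots,v_{i-1})$ under $x_t$ when the first $j$ kernels are the true ones and the rest come from $\tilde p^{\,t}$.

The laws $P^{(j)}$ and $P^{(j-1)}$ differ in one factor, and both versions of that factor are plausible. Hence
$$d^2(P^{(j)},P^{(j-1)})=\sum_\omega\nu_{x_t,j}(\omega)\,d^2\big(p_j(\cdot\mid\omega),\tilde p^{\,t}_j(\cdot\mid\omega)\big)\le16k_{v_j}L\sum_\omega\frac{\nu_{x_t,j}(\omega)}{N_{t,j}(\omega)} .$$
Marginalization does not increase $d$. The triangle and Cauchy–Schwarz inequalities then give
$$d^2(\nu_{x_t,i},\tilde\nu_t)\le n\sum_{j<i}d^2(P^{(j)},P^{(j-1)}).$$
Combining this with (1),
$$\sum_td^2(\nu_{x_t,i},\tilde\nu_t)\le64\,n^2DL^2.\tag{3}$$

*Step 4: conclusion.* Any two laws satisfy $\tilde\nu\le2\nu+2(\sqrt{\tilde\nu}-\sqrt\nu)^2$ pointwise. Each norm $\|\cdot\|_{N'}$ is monotone on nonnegative vectors and is at most $2\|\cdot\|_1$. Therefore
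$$\|\tilde\nu\|_{N'}\le2\|\nu\|_{N'}+4d^2(\nu,\tilde\nu).$$
Counts only grow, and the true kernels are plausible. So, for every $x\in\mathcal B$ and every $t$,
$$\|\nu_{x,i}\|_N\le\|\nu_{x,i}\|_{N_{t,i}}\le\|\tilde\nu_t\|_{N_{t,i}}\le2\|\nu_{x_t,i}\|_{N_{t,i}}+4d^2(\nu_{x_t,i},\tilde\nu_t).$$
Average over $t$ and use (2) and (3). ∎

### B.2 Proof of Proposition 4.4

Fix $x\in\mathcal B$ and $i$. The blocks are independent, and $g_{x,i}$ is determined by the blocks after $i$. Condition on those blocks, and on all arms and all values of $v_1,\dots,v_{i-1}$ in block $i$. This fixes $g_{x,i}$ and $N$. The arms of block $i$ were chosen without using $v_i$. So its $m$ values of $v_i$ are conditionally independent, with laws $p_i(\cdot\mid W_i)$.

The unvisited contexts have $N(\omega)=1$. Their contribution to $\langle\nu_{x,i},e_{x,i}\rangle$ is at most $\sum_\omega\nu_{x,i}(\omega)/N(\omega)$ in absolute value.

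The visited contexts contribute a sum of $m$ independent centered terms. A round with context $\omega$ gives a term whose range has length at most $\nu_{x,i}(\omega)/(N(\omega)-1)$. The squared lengths sum to at most $2\sum_\omega\nu_{x,i}(\omega)^2/N(\omega)$.

By Hoeffding's inequality, except with probability $2e^{-L}$,
$$|\langle\nu_{x,i},e_{x,i}\rangle|\le\sqrt L\,\|\nu_{x,i}\|_N .$$
Lemmas 4.2 and B.1 now give the bound $\varepsilon(m)$. The total failure probability is at most
$$n(nDm+n+1+2|\mathcal B|)e^{-L}\le5n^2DT|\mathcal B|e^{-L}.\qquad∎$$

### B.3 Proof of the Upper Bound in Theorem 3.2

Let $J=n|\mathcal H|$. A complete phase $\ell$ has between $m_\ell$ and $Jm_\ell$ rounds. So every phase that starts has $m_\ell\le T$, and there are at most $\min\{T,L\}$ phases.

There are at most $2^nk_V\le k_V^2$ candidates, and $n,D\le k_V$. Apply Proposition 4.4 conditionally on the history before each call. The probability that any completed call violates its bound is at most $5k_V^5T^2e^{-L}\le1/T$.

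Suppose that no call does. An optimal candidate exists by Lemma 2.2, and it is never deactivated. Every candidate active in phase $\ell\ge2$ therefore has gap at most $4\varepsilon(m_{\ell-1})\le8\varepsilon(m_\ell)$. Hence
$$R_T\le1+J+8\sum_{\ell}\min\{T,Jm_\ell\}\,\varepsilon(m_\ell).$$
Splitting at $m_\ell=T/J$ gives two geometric series, so $\sum_\ell\min\{T,Jm_\ell\}/\sqrt{m_\ell}\le7\sqrt{JT}$. Also $\sum_\ell\min\{T,Jm_\ell\}/m_\ell\le JL$. We conclude that
$$R_T\le1+J+224\,nL\sqrt{J\kappa T}+2112\,n^3JDL^{7/2}.\qquad∎$$

## Appendix C. Proofs of Lower Bounds

### C.1 Preliminaries

We isolate the usual change-of-measure argument.

**Lemma C.1.** Let $\Theta$ be a set of size $K\ge2$, and let $\Delta=\frac14\min\{1,\sqrt{K/T}\}$. Suppose each arm has a label $\lambda(a)\in\Theta$, and there are a null environment and environments $\theta\in\Theta$ with the following properties.

1. In the null environment, every arm has mean at most $1/2$.
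2. In environment $\theta$, some arm has mean $1/2+\Delta$.
3. If $\lambda(a)\ne\theta$, the observation from $a$ has the same law in environment $\theta$ as in the null. If $\lambda(a)=\theta$, the two laws satisfy $\mathrm{KL}(\text{null}\,\|\,\theta)\le4\Delta^2$.

Then every learner has expected simple regret at least $\frac1{32}\min\{1,\sqrt{K/T}\}$ on average over $\theta$.

**Proof.** Let $T_\theta$ be the number of plays of arms with label $\theta$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) bounds the KL divergence between the laws of the whole interaction by $4\Delta^2\mathbb E_0T_\theta$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_\theta\mathbb P_\theta(\lambda(\hat a)=\theta)\le\frac1K+\frac1K\sum_\theta\sqrt{2\Delta^2\,\mathbb E_0T_\theta}\le\frac12+\sqrt{\frac{2\Delta^2T}{K}}\le\frac78 .$$
In environment $\theta$, every arm with another label has gap at least $\Delta$. The average simple regret is thus at least $\Delta/8$. ∎

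### C.2 Proof of the Lower Bound in Theorem 3.2

All random bits introduced below are independent. They are fair unless stated otherwise, and $\oplus$ denotes addition modulo two.

**Encoding.** Given $H\in\mathcal H$, reserve $\rho_v$ *control bits* at each $v\in(H\cup\partial H)\setminus\{Y\}$.

- In case (a), $\rho_v=0$ on $\partial H$, $\rho_v=1$ on $H\cap M$, and $\rho_v=2$ otherwise.
- In case (b), $\rho_v=n^2$.

Identify a subset of $\Omega_v$ with the bit strings of length $\lfloor\log_2k_v\rfloor$. Children read any other value as the zero string. This leaves $\gamma_v=\lfloor\log_2k_v\rfloor-\rho_v\ge0$ free bits, with $\gamma_v\ge1$ on $\partial H$. Unused bits are zero, and nodes outside $H\cup\partial H$ are constant.

Choose $H\in\mathcal H$ and a district $C$ of $H$ to maximize
$$F=\min_{S\text{ cut for }(H,C)}\ \sum_{v\in S}\gamma_v .$$
Since $\kappa>1$, some undominated region has a boundary node. That node is a parent of some district and belongs to every cut for it. Hence $F\ge1$.

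Let $\rho=2$ in case (a) and $\rho=n^2$ in case (b). From $2^{\gamma_v}\ge k_v2^{-\rho-1}$ we get
$$K:=2^F\ge2^{-n(\rho+1)}\kappa .$$
It now suffices to verify the conditions of Lemma C.1 with $\Theta=\{0,1\}^F$. This gives $c_n=2^{-n(\rho+1)/2}/32$.

**Addresses.** By the integral max-flow min-cut theorem with vertex capacities, there are $F$ routes ending in $\partial C$, repetitions allowed, such that each $v$ lies on at most $\gamma_v$ of them. Give each route its own free bit at each of its nodes. The mechanism of its first node sets this bit to zero, and each later node copies it from its predecessor.

Under any arm $a$, all these bits are deterministic. Let $\lambda(a)\in\{0,1\}^F$ list their values at the last nodes of the routes. For each route, choose a child in $C$ of its last node to *read* that coordinate. Arms with region $H$ can produce every label.

**The district.** Put a latent bit on each edge of a bidirected spanning tree of $C$. Let $s_v$ be the $\oplus$-sum of the bits on the tree edges at $v$. Then $(s_v)_{v\in C}$ is uniform on the strings of even parity. Give each $v\in C$ a private bit $\zeta_v$. Give one node $v_*\in C$ a further private bit $\eta$ with $\mathbb P(\eta=1)=1/2+\Delta$.

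In the null model, set $\xi_v=\zeta_v$. In model $\theta$, set
$$\xi_v=s_v\ \oplus\ \mathbf 1\{v=v_*\}\,\eta\ \oplus\ \mathbf 1\{\text{some coordinate read by $v$ disagrees with }\theta\}\,\zeta_v .$$
We define $\xi_v$ in this way even when $v$ is intervened on, in which case it goes unused. For $v\in H\setminus C$, put $\xi_v=0$.

In model $\theta$, the vector $(\xi_v)_{v\in C}$ is uniform given its parity. The parity is fair if $\lambda(a)\ne\theta$, and equals $\eta$ otherwise.

The rest of the construction is the same in all models. So the observation under $a$ is a fixed function of $\xi$ and of further independent bits. Since $\Delta\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)=-\tfrac12\log(1-4\Delta^2)\le4\Delta^2 .$$
Condition 3 follows by data processing.

**The relay.** For each $v\in H\setminus\{Y\}$, we will choose a child $\mathrm{next}(v)\in H$. Such a child exists, and by acyclicity repeated application of $\mathrm{next}$ leads to $Y$. Each $v\in H$ computes
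$$b_v=\xi_v\oplus\beta_v\oplus\bigoplus_{u:\ \mathrm{next}(u)=v}b_u ,$$
where the masks $\beta_v$ are specified below. Nodes other than $Y$ display $b_v$ in a control bit. Under an arm with region $H$,
$$b_Y=\bigoplus_{v\in H}(\xi_v\oplus\beta_v).\tag{4}$$
We secure conditions 1 and 2 separately in the two cases.

**Case (a).** For $u,v\in H$, allow a *step* from $u$ to $v$ in three situations:

- $u\to v$, which we call a forward step;
- $u\leftrightarrow v$;
- $v\to u$ with $v\notin M$.

Let $H'$ be the set of nodes reachable from $Y$ by steps. We claim that $H'=H$. A node of $\partial H'$ lies either in $\partial H\subseteq M$ or in $H\setminus H'$. In the latter case it is in $M$, since otherwise the third kind of step would reach it. So $\partial H'\in\mathcal X$.

Every directed path within $H$ from a node of $H'$ stays in $H'$, so the region of $\partial H'$ is $H'$. If $H'\ne H$, then $H'$ would dominate $H$. This proves the claim.

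There are therefore distinct nodes $Y=u_0,u_1,\dots,u_q$, joined by steps, with $u_q\in C$. Fix the kind of each step. For a forward step, set $\mathrm{next}(u_j)=u_{j+1}$. Choose $\mathrm{next}$ arbitrarily elsewhere.

For each step that is not forward, create a bit $\sigma_j$ known to both $u_j$ and $u_{j+1}$. On a bidirected edge it is a new latent. Otherwise $u_{j+1}\notin M$ draws it privately and displays it in its second control bit, which no arm can alter. Let $\beta_v$ be the $\oplus$-sum of the bits $\sigma_j$ of the steps incident to $v$. Set $Y=b_Y$.

Each $\sigma_j$ occurs twice in (4). So, in model $\theta$, an arm with region $H$ and label $\theta$ has $Y=\eta$. This is condition 2.

For condition 1, take any arm, with target $X$. Let $S$ be the set of $v\in H$ whose path $v,\mathrm{next}(v),\dots,Y$ avoids $X$. Then
$$Y=\text{constant}\oplus\bigoplus_{v\in S}(\xi_v\oplus\beta_v).$$
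If $u_q\in S$, then in the null model the bit $\zeta_{u_q}$ occurs exactly once in this sum. Otherwise there is $j$ with $u_j\in S$ and $u_{j+1}\notin S$. This step is not forward, because $S$ is closed under $\mathrm{next}$, and so $\sigma_j$ occurs exactly once. In both cases the null mean is $1/2$.

**Case (b).** Choose $\mathrm{next}$ arbitrarily and set all masks to zero.

Create a random bit, called a *key*, for each node of $H\setminus\{Y\}$, owned by that node. Create another for each bidirected edge within $H$, owned by its two endpoints. The *holders* of a key are the nodes reachable from an owner by a directed path in $H$, including the owners. Each holder has at least one *copy* of the key: the key itself if it is an owner, and the bit displayed for that key by each parent that is a holder.

A node of $H$ *raises an alarm* if two of its copies of some key disagree, or if a parent displays an alarm. Each node of $H\setminus\{Y\}$ displays its alarm bit and, for each key it holds, its first copy in a fixed order. The mechanisms of $\partial H$ always display an alarm. This uses at most $2+(n-1)+\binom n2\le n^2$ control bits. Set $Y=0$ if $Y$ raises an alarm, and $Y=b_Y$ otherwise.

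Consider an arm with region $H$ and label $\theta$ that turns off the alarms on $\partial H$. No alarm is raised, so $Y=\eta$ in model $\theta$ by (4). This is condition 2.

For condition 1, take an arm with region $H'$ in the null model.

- *Suppose $H'=H$.* Then $Y\le b_Y$, and $b_Y$ is fair by (4).
- *Suppose $H'\not\subseteq H$.* Take a directed path in $H'$ from a node outside $H$ to $Y$. Its last node outside $H$ lies in $\partial H$ and is not intervened on. That node's alarm travels along the rest of the path, so $Y=0$.
- *Suppose $H'\subsetneq H$.* Since $H$ is undominated, there are $u\in H'$ and $v\in H\setminus H'$ with $u\to v$ or $u\leftrightarrow v$. So some key is owned by $u$ and held by $v$.

  Take a directed path in $H$ from $v$ to $Y$. It contains an intervened node, because $v\notin H'$. The last such node displays a constant for this key. Take also a directed path in $H'$ from $u$ to $Y$.

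  If $Y$ raises no alarm, then no alarm is raised on the second path, or on the first path after that last intervened node. The copies held by $Y$ then equal both the true key and the constant. This has probability at most $1/2$.

In all three cases the null mean is at most $1/2$. Lemma C.1 completes the proof. ∎

### C.3 Proof of Proposition 5.1

The only region is $\{B,Z_1,Z_2,Y\}$, and its districts are singletons. The minimum of $k_S$ over cuts is $1$ for $\{B\}$, $k$ for each $\{Z_i\}$, and $4$ for $\{Y\}$. Hence $\kappa=k$.

Let $\Theta=\Omega_{X_1}\times\Omega_{X_2}$, and take $\Delta$ as in Lemma C.1 with $K=k^2$. For $\theta\in\Theta$ and a function $\tau:\Omega_B\to\{0,1\}$, let $B$ be uniform and set
$$Z_1=\tau(B)\oplus\eta\oplus\mathbf 1\{X_1\ne\theta_1\}\zeta_1,\qquad Z_2=\tau(B)\oplus\mathbf 1\{X_2\ne\theta_2\}\zeta_2,\qquad Y=Z_1\oplus Z_2 .$$
Here $\zeta_1,\zeta_2$ are private fair bits, and $\eta\sim\mathrm{Ber}(1/2+\Delta)$ is private to $Z_1$. For every $\tau$, arm $x$ has mean $1/2+\Delta\mathbf 1\{x=\theta\}$.

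Draw $\tau$ uniformly at random. The $T$ values of $B$ do not depend on the arms, so they can be drawn in advance. They are distinct with probability at least $1-T^2/(2k_B)\ge1/2$.

Condition on any distinct sequence of values. The bits $\tau(B)$ are then fair and independent across rounds. So $(Z_1,Z_2)$ is uniform given its parity, and the parity is $\mathrm{Ber}(1/2+\Delta)$ if $x=\theta$ and fair otherwise. Lemma C.1 applies with $\lambda(x)=x$ and a null environment in which $(Z_1,Z_2)$ is always uniform.

The simple regret, averaged over $\theta$ and $\tau$, is therefore at least $\frac1{64}\min\{1,k/\sqrt T\}$. Some fixed pair $(\theta,\tau)$ gives at least this value. ∎
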